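\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lal}{\langle}
\newcommand{\ral}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\smallskip\noindent$\diamond$ \textbf{#1:}}

\title{Mean-field limit and pattern formation for a singular Cucker--Smale model with decentralized control and vanishing inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

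\begin{document}
\maketitle

\begin{abstract}
We study large swarms in $\R^d$ governed by a Cucker--Smale model with the collision-preventing weight $1+K|x|^{-\alpha}$, $1\le\alpha<d$, and a bounded decentralized formation controller. We assume independent initial data whose density has a Lipschitz logarithm and a second moment, an inertia that vanishes sufficiently fast with the number of agents, and a mixing control graph, such as a frequently reshuffled two-neighbour chain. We prove, without cut-off, that the swarm converges almost surely to the solution of a nonlocal transport equation for as long as this solution is regular. For $\alpha\le d-1$ it is regular for all time, with no smallness condition, and the limit swarm cannot come to rest in any configuration other than a translate of the pattern. If moreover $K$ is small, the control exponent is $1/2$, the pattern has Frostman exponent larger than $\alpha$, and the initial density decays fast enough, then the pattern forms exponentially fast. The proofs rest on an identity valid in every dimension: without inertia, alignment under constant forces preserves a measure given by a sum over spanning forests.
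\end{abstract}

\noindent\textbf{Key words.} Multi-agent systems, singular alignment, mean-field limit, decentralized control, pattern formation.

\noindent\textbf{AMS subject classifications.} 35Q70, 82C22, 93A14, 93A16.

\section{Introduction}
Groups of animals, robots and aerial vehicles are commonly described as interacting particle systems, in which simple pairwise rules produce a collective motion. Of an engineered swarm one asks more than flocking. The agents should take up a prescribed shape, avoid collisions, and use little information about one another. For large populations one also wants guarantees that do not deteriorate with the number of agents, and a continuum equation from which they can be read off.

This work derives and analyses such an equation for a high-gain version of the design of Choi, Kalise, Peszek and Peters \cite{CKPP}. They coupled the alignment of Cucker and Smale \cite{CS}, with a weight $|x|^{-\alpha}$ that prevents collisions when $\alpha\ge1$ \cite{CCMP}, to a feedback that regulates the position of each agent relative to two neighbours. These two ingredients compete. The weight acts as a friction that is infinite at contact, so agents that come together may stay together forever and never reach their targets. We call this a deadlock. The pattern formation result of \cite{CKPP} assumes that no deadlock occurs. The sufficient condition given there asks for initial errors that are small compared with the distances between targets, and these distances tend to zero as more agents fill a bounded pattern. Formation control at the mean-field level is listed in \cite{CKPP} as an open direction.

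We next recall the closest literature. The controller was extended to strings in \cite{CKP} and to stochastic systems on networks in \cite{COT}, in both cases for finite swarms. For the uncontrolled singular model, mean-field limits were obtained for $\alpha<1/2$ in \cite{MP} and for $\alpha<1$ on the line in \cite{CZ}. Local well-posedness of the kinetic equation is studied in \cite{CCH}. The limits in \cite{FP,CFP} concern $\alpha\ge d$, where the singularity forces agents at the same place to have the same velocity. For regular weights, the zero-inertia limit of the kinetic equation gives a transport equation with an implicit velocity \cite{FST}, and a joint mean-field and small inertia limit is proved in \cite{CC}. General first-order singular systems are treated in \cite{NS}, when the velocities are explicit sums of pair forces.

Formation control falls outside these settings. Agents at the same place have different destinations and must pass each other, so velocity differences do not compensate the singularity. Moreover, for small inertia the velocities are obtained by inverting a matrix with singular entries.

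We consider the weight $1+K|x|^{-\alpha}$ with $1\le\alpha<d$, a bounded feedback, and independent initial data with a regular positive density. The inertia tends to zero with the number $n$ of agents, polynomially if $\alpha>1$ and faster if $\alpha=1$. The precise hypotheses are in Section~\ref{sec:pb}. Under them we prove the following.
\begin{itemize}
\item On any control graph, no positive fraction of the swarm gathers into microscopic clusters in finite time (Theorem~\ref{thm:crowd}).
\item The mean-field equation is locally well posed, and globally well posed for every $K$ when $\alpha\le d-1$ (Theorem~\ref{thm:wp}).
\item On mixing control graphs, which may have only two neighbours per agent at any time, the swarm converges almost surely to this solution throughout its lifespan (Theorem~\ref{thm:mf}). This is the main result.
\item For $\alpha\le d-1$ and every $K$, the limit swarm can come to rest only at a translate of the pattern (Theorem~\ref{thm:dead}). It converges exponentially if $K$ is small, the control exponent is $1/2$, the pattern has Frostman exponent above $\alpha$, and the initial density has a large exponential moment (Theorem~\ref{thm:exp}). The initial errors need not be small.
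\end{itemize}
For the fixed chain of \cite{CKPP}, which is not mixing, we obtain a size-independent bound on the spacing errors when $K$ is small and the control exponent is $1/2$ (Proposition~\ref{prop:chain}).

The new ingredient is a volume law. Let $L(x)$ be the graph Laplacian of the singular weights. Without inertia, the flow changes the measure $\det(\Id+L(x))\,dx$ at a rate that involves no derivative of the weight and is bounded per agent. The determinant is a sum over spanning forests, so this measure can be compared with the law of a branching process. We then use relative entropy in the spirit of \cite{JW}. The idea of absorbing a singular interaction into the reference measure comes from \cite{BJW}, where that measure is a Gibbs measure. The continuum form of the volume law uses the known transport of the filtered density, see \cite{Sh}, and is analogous to the conserved ratio of one-dimensional Euler alignment \cite{CCTT}.

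Section~\ref{sec:pb} introduces the system and its formal limit. Section~\ref{sec:pre} contains the forest estimates, which Section~\ref{sec:nc} applies to the particles. Section~\ref{sec:wp} solves the limit equation, Section~\ref{sec:mf} proves convergence to it, and Section~\ref{sec:pat} treats pattern formation.

\section{Problem description}\label{sec:pb}
Throughout, $d\ge2$, $1\le\alpha<d$, $K>0$, and the control exponent satisfies $\beta\ge1/2$. We set
\[
\psi(x)=\frac{K}{|x|^\alpha},\qquad \phi(r)=\frac1{(1+r)^\beta},\qquad W(y)=\frac12\int_0^{|y|^2}\phi(r)\,dr,\qquad g(y)=\nabla W(y)=\phi(|y|^2)y .
\]
Then $|g|\le1$, $\dv g\le d$, and $g$ has bounded first and second derivatives. Agent $i$ has position $x_i$, velocity $v_i$, target $\xi_i$ and error $y_i=x_i-\xi_i$, all in $\R^d$. It evolves by
\begin{equation}\label{sys}
\dot x_i=v_i,\qquad \eps\dot v_i=\frac1n\sum_{j\ne i}\big(1+\psi(x_i-x_j)\big)(v_j-v_i)+u_i,\qquad u_i=-\sum_{j=1}^n w_{ij}(t)\,g(y_i-y_j).
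\end{equation}
The \emph{chain}, with $w_{ij}=1/2$ for $|i-j|=1$ and $w_{ij}=0$ otherwise, gives the controller of \cite{CKPP}. Small $\eps$ means that the alignment and control gains are both large. The constant $1$ in the weight is not present in \cite{CKPP}; it keeps communication from vanishing at large distances.

The pattern is a probability measure $\nu$ with compact support $\Xi\subset\R^d$, possibly singular. We write $z=(x,\xi)\in Z=\R^d\times\Xi$, $y=x-\xi$ and $dz=dx\,\nu(d\xi)$. Densities on $Z$ refer to $dz$, and $\nabla$ and $\dv$ act on $x$. Our hypotheses are as follows.
\begin{itemize}
\item[(H1)] The pairs $z_i^0=(x_i^0,\xi_i)$, $i\ge1$, are independent with density $f_0>0$. The function $\log f_0$ is Lipschitz on $Z$, $\int f_0(x,\xi)\,dx=1$, and $\int|x|^2f_0\,dz<\infty$. For each $n$ the initial velocities are deterministic, have sum zero, and are bounded by a fixed $V\ge1$.
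\item[(H2)] The matrix $(w_{ij}(t))$ is deterministic, symmetric and nonnegative, with zero diagonal and row sums at most $1$. It is piecewise constant, with at most $n$ jumps per unit time.
\item[(H3)] $0<\eps\le\delta_n^{2\alpha+3}$, where $\delta_n=n^{-2\alpha/(\alpha-1)}$ if $\alpha>1$ and $\delta_n=e^{-n^3}$ if $\alpha=1$.
\item[(H4)] The weights are \emph{mixing}: for all $s<t$,
\[
\frac1n\max_{I,I'\subset\{1,\dots,n\}}\Big|\int_s^t\sum_{i\in I,\,j\in I'}\Big(w_{ij}(\sigma)-\frac1n\Big)d\sigma\Big|\to0\qquad\text{as }n\to\infty.
\]
\end{itemize}
Hypothesis (H1) implies that $f_0$ is bounded. The condition on the sum of the velocities is a choice of frame. Since $u_i$ is bounded, velocities stay bounded, and \cite[Section 4]{CKPP}, whose argument allows any bounded forcing, gives a global collisionless solution from distinct initial positions.

\begin{remark}
Let $m_n\to\infty$ arbitrarily slowly, with $m_n\le n$. Consider chains that visit the agents in uniformly random orders, independent of each other and of the data. Almost surely, (H2) and (H4) hold for
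\begin{itemize}
\item[(a)] a single chain whose order is redrawn at the multiples of $1/m_n$;
\item[(b)] the time-independent average of $m_n$ chains.
\end{itemize}
Indeed, a random chain has $\E w_{ij}=1/n$ for $i\ne j$, and a transposition changes $\sum_{I\times I'}w_{ij}$ by at most $4$. By Azuma's inequality and a union bound, the expression in (H4) exceeds $\eta$ with probability at most $2\cdot4^ne^{-c\eta^2m_nn}$ for large $n$. This is summable, and it suffices to consider rational $s,t$.
\end{remark}

For a measure $\mu$ on $Z$ we write $\lal\mu,h\ral=\int h\,d\mu$ and
\[
\psi*\mu(x)=\int_Z\psi(x-x')\,\mu(dz'),\qquad a_\mu=1+\psi*\mu,\qquad F_\mu(z)=-\int_Zg(y-y')\,\mu(dz').
\]
The formal limit of the empirical measure $\mu^n_t=\frac1n\sum_i\delta_{z_i(t)}$, where $z_i=(x_i,\xi_i)$, solves
\begin{equation}\label{mf}
\partial_tf+\dv(fv)=0,\qquad a_fv-\psi*(fv)=F_f,\qquad f(0)=f_0 .
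\end{equation}
The velocity $v(t,x,\xi)$ depends on the target as well as on the position. A solution is \emph{regular} on $[0,T]$ if $v$ is bounded and $\log f$ is Lipschitz on $[0,T]\times Z$. The restriction $\alpha<d$ is necessary for \eqref{mf}, since otherwise $a_f$ is infinite. Constants $C$ never depend on $n$.

\section{Preliminaries: Spanning forest estimates}\label{sec:pre}
For an even kernel $\chi\ge0$ and $x\in\R^{nd}$, define the $n\times n$ matrices
\[
L_\chi(x)=\frac1n\sum_{i<j}\chi(x_i-x_j)\Pi_{ij},\qquad A_\chi=\Id+L_\chi,
\]
where $\Pi_{ij}=(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^{\top}$ and $(\mathbf 1_i)$ is the standard basis of $\R^n$. Let $\bA_\chi=A_\chi\otimes\Id_d$. The sum of the velocities is conserved, so \eqref{sys} reads $\eps\dot v=u-\bA_\psi v$.

\begin{lemma}\label{lem:tr}
Let $\chi\in C^1$ and $v\in\R^{nd}$, and let $B$ be the Jacobian matrix of $x\mapsto\bA_\chi(x)v$. Then
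\[
\tr(\bA_\chi^{-1}B)=v\cdot\nabla\log\det A_\chi .
\]
\end{lemma}
\begin{proof}
We have $B=\frac1n\sum_{i<j}\Pi_{ij}\otimes\big((v_i-v_j)\nabla\chi(x_i-x_j)^{\top}\big)$. Hence
\[
\tr(\bA_\chi^{-1}B)=\frac1n\sum_{i<j}\tr(A_\chi^{-1}\Pi_{ij})\,(v_i-v_j)\cdot\nabla\chi(x_i-x_j)=\tr\big(A_\chi^{-1}(v\cdot\nabla)A_\chi\big).\qedhere
\]
\end{proof}

\begin{remark}
For the flow $\dot x=\bA_\chi^{-1}u(x)$ the lemma gives
\[
\dv\big(\det A_\chi\;\bA_\chi^{-1}u\big)=\det A_\chi\,\tr(\bA_\chi^{-1}Du).
\]
Thus constant forces preserve the measure $\det A_\chi\,dx$. On the line, $A_\chi$ is a Hessian, as in the first-order reduction used in \cite{CZ}, and the identity is a change of variables. The lemma shows that it persists in higher dimensions, with the determinant still to the first power.
\end{remark}

\begin{lemma}\label{lem:for}
Let $\chi(x)=c|x|^{-\gamma}$ with $c>0$ and $0<\gamma<d$. For every positive, bounded and integrable $h$ on $Z$,
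\begin{equation}\label{forest}
\int_{Z^n}\det A_\chi(x)\prod_{i=1}^nh(z_i)e^{-\chi*h(x_i)}\,dz_1\cdots dz_n\le e\sqrt n\,\exp\Big(n\int h\,dz-n\Big).
\end{equation}
Moreover, for distinct positions,
\begin{equation}\label{degree}
\prod_{i=1}^n\Big(1+\frac1n\sum_{j\ne i}\chi(x_i-x_j)\Big)\le(\det A_\chi(x))^2 .
\end{equation}
\end{lemma}
\begin{proof}
The matrix-forest theorem \cite{ChSh} states that
\[
\det A_\chi=\sum_{\mathcal F}\prod_{\{i,j\}\in\mathcal F}\frac{\chi(x_i-x_j)}n,
\]
where $\mathcal F$ runs over the spanning forests of $\{1,\dots,n\}$ with one marked root in each tree.

We use the classical link between such forests and Poisson branching; compare \cite{DEM}. Let the roots form a Poisson process on $Z$ of intensity $nh(z)\,dz$. Let each individual at $z$ have, independently, a Poisson process of children of intensity $\chi(x-x')h(z')\,dz'$. Numbering the individuals in random order, we see that the probability of a total population of exactly $n$ is
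\[
\frac{e^{-n\int h}}{n!}\int_{Z^n}\sum_{\mathcal F}n^{\#\text{roots}}\prod_{\{i,j\}\in\mathcal F}\chi(x_i-x_j)\prod_{i=1}^nh(z_i)e^{-\chi*h(x_i)}\,dz_1\cdots dz_n .
\]
It is at most $1$. The numbers of roots and edges add up to $n$, and $n!\le e\sqrt n\,(n/e)^n$. This proves \eqref{forest}.

Next keep only the forests in which each vertex is a root or has a parent of smaller index. This gives $\det A_\chi\ge\prod_i(1+\frac1n\sum_{j<i}\chi(x_i-x_j))$. The same bound holds with $j>i$, and the product of the two implies \eqref{degree}.
\end{proof}

\section{Non-collisional behavior: Estimates for large swarms}\label{sec:nc}
Fix $\gamma\in(\alpha,d)$ and measure the crowding around agent $i$ by
\[
c_i(t)=1+\frac1n\sum_{j\ne i}|x_i(t)-x_j(t)|^{-\gamma}.
\]

\begin{theorem}\label{thm:crowd}
Assume (H1)--(H3). For every $t\ge0$, almost surely,
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\log c_i(t)\le C(1+t).
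\]
The constant does not depend on $t$ or on the weights, and it is uniform for $K\le1$.
\end{theorem}

To differentiate the flow, we use a regularization that the swarm almost surely does not feel for large $n$. Let $\psi_n$ be smooth, even and nonnegative, equal to $\psi$ for $|x|\ge\delta_n$, with $\|\psi_n\|_{C^1}\le C\delta_n^{-\alpha-1}$.

\begin{proposition}\label{prop:jac}
Assume (H1)--(H3), fix $T>0$, and replace $\psi$ by $\psi_n$ in \eqref{sys}. Write $A=A_{\psi_n}$. For large $n$ the following hold on $[0,T]$, uniformly in the initial positions and targets.
\begin{itemize}
\item[(i)] $|v_i|\le V$ and $\int_0^T\max_i|\eps\dot v_i|\,dt=o(1)$.
\item[(ii)] If $\min_{i\ne j}|x_i^0-x_j^0|\ge n^{-2}$, then $\min_{i\ne j}|x_i(t)-x_j(t)|>\delta_n$.
\item[(iii)] The map $x^0\mapsto x(t)$ is a diffeomorphism of $\R^{nd}$, and its Jacobian $J_t$ satisfies
\begin{equation}\label{jac}
\log\big(J_t\det A(x(t))\big)=\log\det A(x^0)+\int_0^t\tr(\bA^{-1}Du)\,ds+o(n).
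\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
The propagator of $\eps\dot\zeta=-\bA\zeta$ from time $s$ to time $t$ has norm at most $e^{-(t-s)/\eps}$. This holds for the Euclidean norm because $A\ge\Id$, and for $\max_i|\zeta_i|$ by the maximum principle. Since $|u_i|\le1$, we get $|v_i|\le V$. In both norms we then have $\|Du\|\le C$ and
\[
\|\bA\|+\|\dot{\bA}\|+\|B\|+\|Du\|\le N:=C\delta_n^{-\alpha-1},
\]
with $B$ as in Lemma~\ref{lem:tr}. By (H3), $\eps N^2\to0$.

\step{Proof of (i)} The vector $\zeta=\eps\dot v=u-\bA v$ satisfies
\[
\dot\zeta=-\eps^{-1}\bA\zeta+(Du)v-\dot{\bA}v
\]
between jumps of the weights. At a jump each $\zeta_i$ changes by at most $2$. Hence $\int_0^T\max_i|\zeta_i|\,dt\le C\eps(N+n)=o(1)$.

\step{Proof of (ii)} We have $(\bA-\Id)v=u-v-\zeta$. Suppose $v_i\ne v_j$ and let $\omega$ be the unit vector along $v_i-v_j$. Take the $\omega$-component of row $l$ and sum over all $l$ with $\omega\cdot v_l\ge\omega\cdot v_i$. Interactions within this set cancel, and the remaining ones are nonnegative. Therefore
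\[
\psi_n(x_i-x_j)|v_i-v_j|\le n^2\big(1+V+\max_l|\zeta_l|\big).
\]
If $|x_i-x_j|$ reached $\delta_n$, integration in time would give $K\int_{\delta_n}^{n^{-2}}r^{-\alpha}dr\le Cn^2$. The left side is of order $n^{2\alpha}$ if $\alpha>1$ and $n^3$ if $\alpha=1$, a contradiction.

\step{Proof of (iii)} Let $M=\partial x(t)/\partial x^0$ and, while $M$ is invertible, $P=\dot MM^{-1}$. Then
\[
\eps(\dot P+P^2)=Du-B-\bA P,\qquad P(0)=0 .
\]
Duhamel's formula gives $\|P(t)\|\le N+\eps\sup_{s\le t}\|P(s)\|^2$. Thus $\|P\|\le2N$ and $M$ stays invertible. The map $x^0\mapsto x(t)$ has bounded displacement, so it is a proper local diffeomorphism of $\R^{nd}$ and hence a diffeomorphism. By Lemma~\ref{lem:tr},
\[
\frac d{dt}\log J_t=\tr P=\tr(\bA^{-1}Du)-\frac d{dt}\log\det A-\eps\tr\big(\bA^{-1}(\dot P+P^2)\big).
\]
After an integration by parts in time, the last term contributes $O(n\eps N^2)=o(n)$.
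\end{proof}

The hypothesis of (ii) fails with probability at most $Cn^{2-2d}$, which is summable. Almost surely, therefore, the original and regularized solutions coincide on $[0,T]$ for large $n$. From now on $A=A_\psi$.

For $\chi$ and $h$ as in Lemma~\ref{lem:for}, put
\[
S_\chi(\mu,h)=\lal\mu,\log h-\chi*h\ral+1-\int h\,dz .
\]
Changing variables in \eqref{forest} by the regularized flow gives
\[
\E\Big[J_t\det A_\chi(x(t))\,\exp\big(nS_\chi(\mu^n_t,h)-n\lal\mu_0^n,\log f_0\ral\big)\Big]\le e\sqrt n .
\]
By Markov's inequality, the Borel--Cantelli lemma and the law of large numbers, for each fixed $t,\chi,h$ we have almost surely
\begin{equation}\label{key}
\limsup_{n\to\infty}\Big[\frac1n\log\big(J_t\det A_\chi(x(t))\big)+S_\chi(\mu_t^n,h)\Big]\le\int f_0\log f_0\,dz .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:crowd}]
Use \eqref{key} with $\chi=|x|^{-\gamma}$ and $h=f_0$. Since $\log f_0$ is Lipschitz and $|v_i|\le V$,
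\[
S_\chi(\mu^n_t,f_0)\ge\lal\mu^n_0,\log f_0\ral-C(1+t).
\]
By \eqref{jac}, $\log(J_t\det A)\ge-Cnt-o(n)$. Hence, at time $t$,
\begin{equation}\label{diff}
\log\det A_\chi-\log\det A\le Cn(1+t)+o(n).
\end{equation}
For every $r>0$ we have $\psi\le K(r^{\gamma-\alpha}\chi+r^{-\alpha})$. By the min-max principle, the ordered eigenvalues satisfy
\[
\lambda_l(A)\le1+K\big(r^{\gamma-\alpha}\lambda_l(A_\chi)+r^{-\alpha}\big).
\]
The choice $r=\lambda_l(A_\chi)^{-1/\gamma}$ gives $\lambda_l(A)\le(1+2K)\lambda_l(A_\chi)^{\alpha/\gamma}$. Thus $\log\det A\le\frac\alpha\gamma\log\det A_\chi+n\log(1+2K)$. As $\alpha<\gamma$, \eqref{diff} yields $\log\det A_\chi\le Cn(1+t)+o(n)$, and \eqref{degree} finishes the proof.
\end{proof}

\section{The mean-field equation: Global regularity}\label{sec:wp}
We first record that the equation for the velocity is solved by an averaging operator.

\begin{lemma}\label{lem:mk}
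Let $f$ be a bounded positive probability density on $Z$, $a=a_f$, and $\cA k=ak-\psi*(fk)$. Then $\|a\|_\infty\le1+C\|f\|_\infty^{\alpha/d}$, and $\cA$ is invertible on $L^\infty$ and on $L^1(f\,dz)$. For scalar or vector $k\in L^1(f\,dz)$ and every convex nondecreasing $\Phi\ge0$,
\[
\|k\|_\infty\le\|\cA k\|_\infty,\qquad\int\Phi(|k|)f\,dz\le\int\Phi(|\cA k|)f\,dz .
\]
\end{lemma}
\begin{proof}
For the first bound, split the convolution at radius $\|f\|_\infty^{-1/d}$. The positive operator $k\mapsto a^{-1}\psi*(fk)$ has norm at most $1-1/\|a\|_\infty$ on $L^\infty$ and on $L^1(af\,dz)$. So $\cA^{-1}$ exists as a Neumann series and is positive. Also $\cA1=1$ and $\int f\cA k\,dz=\int fk\,dz$. Thus $\cA^{-1}$ is a Markov operator preserving $f\,dz$, and Jensen's inequality applies.
\end{proof}

\begin{theorem}\label{thm:wp}
Let $f_0$ be as in (H1). Then \eqref{mf} has a unique regular solution on a maximal interval $[0,T_*)$. It satisfies $|v|\le1$ and $\|f(t)\|_\infty\le Ce^{Ct}$. With $a=a_f$ and $F=F_f$, the ratio $q=f/a$ solves
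\begin{equation}\label{q}
(\partial_t+v\cdot\nabla)\log q=-\frac{\dv F}{a}\le\frac da .
\end{equation}
If $\alpha\le d-1$, then $T_*=\infty$.
\end{theorem}

\begin{remark}
Equation \eqref{q} is the continuum form of \eqref{jac}. Unlike the equation for $\log f$, it contains no derivative of the singular weight.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
We take $q$ as the unknown.

\step{Local existence and uniqueness} Let $a_0=a_{f_0}$ and $q_0=f_0/a_0$, so that $\log q_0$ is Lipschitz. For bounded functions $k$ of $x$ put $G_qk=\psi*(qk)$. We have
\[
G_{q_0}a_0=a_0-1\le(1-1/\|a_0\|_\infty)a_0 .
\]
Hence there is $\eta>0$ such that $\Id-G_q$ has a positive, uniformly bounded inverse on $L^\infty$ whenever $|\log(q/q_0)|\le2\eta$. For such $q$ define
\[
a=(\Id-G_q)^{-1}1,\quad f=aq,\quad F=F_f,\quad b=(\Id-G_q)^{-1}\psi*(qF),\quad v=\frac{b+F}a .
\]
Then $a=a_f$ and $b=\psi*(fv)$. By the resolvent identity, the map $\log q\mapsto(a,b,v,\dv F)$ is bounded and Lipschitz for the supremum norm. It commutes with translations in $x$, and $\xi$ enters its values only through $F$. So if $|\log(q/q_0)|\le\eta$ and $\log q$ is $\ell$-Lipschitz, these fields are $C(1+\ell)$-Lipschitz. Here $\eta$ and $C$ depend on $f_0$ only through $\|f_0\|_\infty$.

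Consider the functions $\log q$ on $[0,\tau]\times Z$ with initial value $\log q_0$, Lipschitz constant at most $\ell=2\operatorname{Lip}(\log q_0)+1$ in $z$, and at most $C\ell$ in $t$. To each, assign the solution of the linear transport equation in \eqref{q} with the fields just defined. By the method of characteristics, for small $\tau$ this map preserves the class and is a contraction in the supremum norm. The time $\tau$ depends only on $\ell$ and $\|f_0\|_\infty$.

For the fixed point, put $\sigma=\partial_ta+\dv b\in L^\infty$. The transport equation gives
\[
\partial_tf+\dv(fv)=q\sigma .
\]
Convolving with $\psi$ yields $\sigma=G_q\sigma$. So $\sigma=0$, and $f$ solves \eqref{mf}. Conversely, the fields of any regular solution are given for short times by the formulas above, and convolving \eqref{mf} with $\psi$ gives $\sigma=0$. Its ratio $q$ therefore solves \eqref{q}, and the contraction estimate gives uniqueness.

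\step{Bounds} Mass is conserved, so $|F|\le1$ and $-\dv F\le d$. Lemma~\ref{lem:mk} gives $|v|\le1$, and \eqref{q} gives $q\le\|f_0\|_\infty e^{dt}$. Since
\[
\|a\|_\infty\le1+C\big(\|q\|_\infty\|a\|_\infty\big)^{\alpha/d}
\]
and $\alpha<d$, both $a$ and $f$ are bounded by $Ce^{Ct}$.

\step{Continuation for $\alpha\le d-1$} Let $\ell(t)=2+\operatorname{Lip}(\log q(t))$. On a bounded time interval, the preceding steps show that $f$ and $fv$ are bounded, integrable and $C\ell$-Lipschitz. Split $\psi$ smoothly at radius $1/\ell$. Differentiate the density in the inner part and the kernel in the outer part. This gives
\[
\|\nabla a\|_\infty+\|\nabla b\|_\infty\le C\ell^{\alpha+1-d}+C\int_{1/\ell}^1r^{d-2-\alpha}\,dr+C\le C\log\ell .
\]
By \eqref{q}, $\ell(t)\le\ell(0)+C\int_0^t\ell\log\ell\,ds$. Thus $\ell$ stays finite and the solution continues.
\end{proof}

\section{Mean-field limit}\label{sec:mf}
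We can now state the main result. Let $\mathcal W_1$ be the Wasserstein distance on $Z$.

\begin{theorem}\label{thm:mf}
Assume (H1)--(H4), and let $f$ and $T_*$ be given by Theorem~\ref{thm:wp}. For every $T<T_*$, almost surely,
\[
\lim_{n\to\infty}\sup_{0\le t\le T}\mathcal W_1\big(\mu^n_t,f(t)\big)=0 .
\]
In particular, if $1\le\alpha\le d-1$, this holds for every $T$, every $K>0$ and every pattern $\nu$.
\end{theorem}

\begin{proof}
By Fubini's theorem, almost every realization has the following properties. First, $\mu_0^n\to f_0$ in $\mathcal W_1$, and the regularization is inactive for large $n$. Second, for almost every $t\le T$, the conclusion of Theorem~\ref{thm:crowd} holds. Third, for almost every $t\le T$, \eqref{key} holds with $\chi=\psi$ and $h=q(t)e^\varphi$, for all $\varphi$ in a countable dense subset of $C_c(Z)$. Fix such a realization.

Since $|v_i|\le V$, every subsequence has a further subsequence along which $\mu^n_t\to\mu_t$ in $\mathcal W_1$, uniformly in $t$. We may also assume that the fluxes $j^n=\frac1n\sum_iv_i\delta_{z_i}$ converge weakly on $[0,T]\times Z$ to $\bar v\mu$, with $|\bar v|\le V$. Then
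\[
\partial_t\mu+\dv(\mu\bar v)=0,\qquad\mu_0=f_0 .
\]
We must show that $\mu=f$.

We use (H4) in the following form. If the functions $k_n(s,z,z')$ are uniformly bounded and uniformly Lipschitz, then
\begin{equation}\label{mix}
\int_0^t\frac1n\sum_{i,j}\Big(w_{ij}(s)-\frac1n\Big)k_n\big(s,z_i(s),z_j(s)\big)\,ds\to0 .
\end{equation}
To see this, split $[0,t]$ into short intervals and freeze the positions on each. Partition a large compact set into small cells and apply (H4) to each pair of cells. Agents outside the compact set contribute little, by tightness and the bound on row and column sums.

\step{The limit velocity} For small $r>0$ set
\[
\psi^r=\min(\psi,Kr^{-\alpha}),\qquad a_i^r=1+\psi^r*\mu^n(x_i),\qquad\eta=r^{(\gamma-\alpha)/2}.
\]
Call agent $i$ \emph{crowded} if $c_i>1/\eta$. For almost every $t$, the upper limit of the fraction of crowded agents is at most $C/\log(1/r)$. For the other agents,
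\begin{equation}\label{short}
\frac1n\sum_{j\ne i}(\psi-\psi^r)(x_i-x_j)\le Kr^{\gamma-\alpha}c_i\le K\eta .
\end{equation}
Also $a_i^r\le(1+K)c_i+o(1)$ for all $i$. Letting $n\to\infty$ and then $r\to0$ gives $\lal\mu_t,\log a_{\mu_t}\ral<\infty$. So $a_\mu$ is finite $\mu$-almost everywhere.

By \eqref{sys} and \eqref{short}, the quantity
\[
v_i-\frac{\psi^r*j^n(x_i)+u_i}{a_i^r}
\]
is $O(\eta+|\eps\dot v_i|)$ for uncrowded agents, and it is bounded by $2V$ for all agents. Test it against a compactly supported Lipschitz function $\varphi(t,z)$ and let $n\to\infty$. For the term with $u_i$ use \eqref{mix}. For the term with $j^n$, move the convolution onto $\varphi\mu^n/(1+\psi^r*\mu^n)$, which produces a uniformly convergent test function. Then let $r\to0$ by dominated convergence. We obtain, $\mu$-almost everywhere,
\begin{equation}\label{vbar}
a_\mu\bar v-\psi*(\mu\bar v)=F_\mu .
\end{equation}
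We use this formula to define $\bar v$ wherever $a_\mu<\infty$, hence $dz$-almost everywhere. The bound $|\bar v|\le V$ persists.

\step{The limit of the volume law} Let $\Delta=\operatorname{diag}(a_i^r)$ and $\Psi_{ij}=\frac1n\psi^r(x_i-x_j)$. Then
\[
A=\Delta-\Psi+L_{\psi-\psi^r},\qquad A^{-1}-\Delta^{-1}=A^{-1}(\Psi-L_{\psi-\psi^r})\Delta^{-1}.
\]
The Hilbert--Schmidt norm of $\Psi$ is at most $Kr^{-\alpha}$, so at most $C_r$ of its singular values exceed $\eta$. By \eqref{short}, the block of $L_{\psi-\psi^r}$ on the uncrowded indices has norm at most $2K\eta$. The rest of this matrix has rank at most $2n'$, where $n'$ is the number of crowded agents. Since $\|A^{-1}-\Delta^{-1}\|\le1$, the trace norm of $A^{-1}-\Delta^{-1}$ is at most $C\eta n+2n'+C_r$. As $\|Du\|\le C$,
\[
\frac1n\tr(\bA^{-1}Du)=-\frac1n\sum_{i,j}w_{ij}\frac{(\dv g)(y_i-y_j)}{a_i^r}+O\Big(\eta+\frac{n'+C_r}n\Big).
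\]
Applying \eqref{mix} and then letting $r\to0$, we find
\begin{equation}\label{trace}
\frac1n\int_0^t\tr(\bA^{-1}Du)\,ds\to\int_0^t\Big\lal\mu,\frac{\dv F_\mu}{a_\mu}\Big\ral ds .
\end{equation}
Next, $A\ge\Delta-\Psi\ge\Id$, and the trace norm of $\Psi$ is at most $\sqrt nKr^{-\alpha}$. On symmetric matrices $\ge\Id$, the function $\log\det$ is $1$-Lipschitz for the trace norm. Hence $\log\det A\ge\sum_i\log a_i^r-o(n)$, and so
\begin{equation}\label{init}
\liminf_{n\to\infty}\frac1n\log\det A(x^0)\ge\int f_0\log a_{f_0}\,dz .
\end{equation}

\step{The entropy inequality} Write $S=S_\psi$, so that $S(\mu,h)=\lal\mu,\log h\ral+1-\int ha_\mu\,dz$. For our choices of $h$ it is continuous in $\mu$ for $\mathcal W_1$. Combining \eqref{key}, \eqref{jac}, \eqref{trace} and \eqref{init} gives, for almost every $t$,
\[
S\big(\mu_t,q(t)e^\varphi\big)+\int_0^t\Big\lal\mu,\frac{\dv F_\mu}{a_\mu}\Big\ral ds\le\int f_0\log q_0\,dz=S(f_0,q_0).
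\]
Now $S(\mu,qe^\varphi)=S(\mu,q)+\lal\mu,\varphi\ral-\int(e^\varphi-1)qa_\mu\,dz$, and $\int qa_\mu\,dz\le C$. Take the supremum over $\varphi$ and use the variational formula for relative entropy. It follows that $\mu_t$ has a density, and that
\[
H(t)=\int\Big(\mu\log\frac\mu{qa_\mu}-\mu+qa_\mu\Big)dz
\]
satisfies
\begin{equation}\label{ent}
H(t)+S(\mu_t,q(t))-S(f_0,q_0)+\int_0^t\Big\lal\mu,\frac{\dv F_\mu}{a_\mu}\Big\ral ds\le0 .
\end{equation}

Since $\mu_t$ has a density for almost every $t$, mollification shows that the Lipschitz functions $\log q$ and $\psi*q$ are admissible in the continuity equation. Put $R_0=(\bar v-v)\cdot\nabla\log q-\dv F/a$. By \eqref{q} and \eqref{vbar},
\begin{align*}
\frac d{dt}\lal\mu,\log q\ral&=\int\mu R_0\,dz,\\
\frac d{dt}\int qa_\mu\,dz&=\int\big(a_\mu\partial_tq+(a_\mu\bar v-F_\mu)\cdot\nabla q\big)dz=\int\big(qa_\mu R_0+q\dv F_\mu\big)dz .
\end{align*}
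Therefore \eqref{ent} becomes
\begin{equation}\label{ent2}
H(t)\le-\int_0^t\!\!\int(\mu-qa_\mu)R\,dz\,ds,\qquad R=(\bar v-v)\cdot\nabla\log q+\frac{\dv F_\mu}{a_\mu}-\frac{\dv F}a .
\end{equation}
The function $R$ is bounded, and hence so is $H$. It remains to control both factors in the integrand by $H$.

\step{Coercivity of $H$} Let $\Theta(s)=\sqrt{1+s^2}-1$ and $[k]=\int\Theta(|k|)f\,dz$. The function $\Theta$ is convex and comparable to $\min(s^2,|s|)$, and $\Theta(\lambda s)\le\max(\lambda,\lambda^2)\Theta(s)$. Set
\[
k=\frac\mu f-1,\qquad\lambda=\frac{a_\mu}a,\qquad m=\frac{\mu-qa_\mu}f,\qquad p=\psi*(|k|f).
\]
Then $k\in L^1(f\,dz)$, $\cA k=am$, and $|\lambda-1|\le|a_\mu-a|\le p$. As $a$ is bounded, Lemma~\ref{lem:mk} and Jensen's inequality give
\begin{equation}\label{km}
[k]\le C[m],\qquad[p]\le C[k].
\end{equation}
Since $(1+s)\log(1+s)-s\ge c\,\Theta(s)$ for $s\ge-1$, we have $H\ge c\int\lambda\Theta(m/\lambda)f\,dz$. Where $\lambda\le2$, we have $\Theta(m)\le2\lambda\Theta(m/\lambda)$. Where $\lambda>2$, we have $\lambda\le C\Theta(p)$, and so for every $\delta>0$
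\[
\Theta(m)\le|m|\le\delta\lambda+C_\delta\lambda\Theta(m/\lambda)\le C\delta\,\Theta(p)+C_\delta\lambda\Theta(m/\lambda).
\]
Thus $[m]\le C_\delta H+C\delta[m]$, with $[m]$ finite. For small $\delta$ we conclude that
\begin{equation}\label{coer}
[m]+[k]+[p]\le CH .
\end{equation}

\step{Estimate of $R$ and conclusion} From \eqref{vbar} and \eqref{mf},
\[
\cA(\bar v-v)=F_\mu-F-(a_\mu-a)\bar v+\psi*(kf\bar v).
\]
The last two terms are bounded by $2Vp$ together. Moreover $\|F_\mu-F\|_{C^1}\le C\int|k|f\,dz$ and $\Theta(\int|k|f\,dz)\le[k]$. Lemma~\ref{lem:mk} and \eqref{coer} give $[\bar v-v]\le CH$. Since $|1/a_\mu-1/a|\le p$, it follows that $[R]\le CH$. As $R$ is bounded, $|mR|\le C(\Theta(m)+\Theta(R))$. Hence \eqref{ent2} yields
\[
H(t)\le C\int_0^tH(s)\,ds
\]
for almost every $t$. So $H=0$, and $k=0$ by \eqref{coer}. By continuity in time, $\mu=f$ on $[0,T]$.
\end{proof}

\section{Pattern formation}\label{sec:pat}
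In the next two theorems $\alpha\le d-1$, so that $f$ is global. A typical agent of the limit swarm is described by
\[
\dot X_t=v(t,X_t,\xi),\qquad(X_0,\xi)\sim f_0,\qquad Y_t=X_t-\xi .
\]
The pair $(X_t,\xi)$ has density $f(t)$. Fields are evaluated along this trajectory, primes denote an independent copy, and $\E'$ averages over that copy. The formation energies are
\[
\cE(t)=\frac12\E\,W(Y_t-Y_t'),\qquad\cE_n(t)=\frac1{2n}\sum_{i,j}w_{ij}W(y_i-y_j).
\]
Since $F=v+\E'[\psi(X-X')(v-v')]$, symmetrization gives
\begin{equation}\label{energy}
-\dot\cE=\E[F\cdot v]=\E|v|^2+\frac12\E\big[\psi(X-X')|v-v'|^2\big].
\end{equation}
Likewise, for time-independent weights, $\cE_n+\frac\eps{2n}\sum_i|v_i|^2$ is nonincreasing. Hence
\begin{equation}\label{mono}
\sup_{s\ge t}\cE_n(s)\le\cE_n(t)+\eps V^2/2 .
\end{equation}

In a deadlock, agents stop while their control is still nonzero. The first theorem excludes this in the limit.

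\begin{theorem}\label{thm:dead}
Let $\alpha\le d-1$ and let $f_0$ be as in (H1), with $K$ and $\nu$ arbitrary. Then
\[
\liminf_{t\to\infty}|F(t,X_t,\xi)|=0\quad\text{almost surely},\qquad\E\min_{s\le t}|F(s,X_s,\xi)|^2\le\frac C{\log t}\quad(t\ge2).
\]
If $X_t$ converges almost surely, its limit is $\xi+\bar y$ for a deterministic vector $\bar y$.
\end{theorem}

\begin{remark}
The last assertion has no analogue for all data of a finite swarm; see the examples in \cite[Sections 6 and 7]{CKPP}. Here no density in (H1) is exceptional, whatever its symmetries. The theorem does not assert that $X_t$ converges.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:dead}]
Introduce the clock $\tau(t)=\int_0^tds/a(s,X_s)$. By the Cauchy--Schwarz inequality, $|F|^2\le a\big(|v|^2+\E'[\psi(X-X')|v-v'|^2]\big)$. So \eqref{energy} gives
\begin{equation}\label{clock}
\E\int_0^\infty|F|^2\,d\tau\le2\cE(0).
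\end{equation}

We show that the clock does not stop. By \eqref{q}, if $\tau(s)\le\tau_0$, then $f\le\|f_0\|_\infty e^{d\tau_0}a$ at $(s,X_s,\xi)$. The weak-type bound for Riesz potentials of probability measures reads $|\{\psi*f>\Lambda\}|\le C\Lambda^{-d/\alpha}$. For $\Lambda\ge2$ we deduce, uniformly in $s$,
\[
\PP\big(\tau(s)\le\tau_0,\ a(s,X_s)>\Lambda\big)\le Ce^{d\tau_0}\int_{\{a>\Lambda\}}a\,dx\le Ce^{d\tau_0}\Lambda^{1-d/\alpha}.
\]
Take $\Lambda=t/(2\tau_0)$ with $t\ge4\tau_0$. If $\tau(t)\le\tau_0$, then $a(s,X_s)>\Lambda$ for at least half of the times $s\le t$. Integrating in $s$,
\[
\PP(\tau(t)\le\tau_0)\le Ce^{d\tau_0}(\tau_0/t)^{d/\alpha-1}.
\]
Thus $\tau(\infty)=\infty$ almost surely, and \eqref{clock} gives the first assertion. The expectation in the second is at most $2\cE(0)/\tau_0+\PP(\tau(t)\le\tau_0)$, and we take $\tau_0=c\log t$ with $c$ small.

Finally, if $Y_t\to Y$ almost surely, then $\E'g(Y-Y')=0$ almost surely. Multiply the $l$-th component by $\arctan Y_l$ and symmetrize:
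\[
\E\big[\phi(|Y-Y'|^2)(Y_l-Y'_l)(\arctan Y_l-\arctan Y'_l)\big]=0 .
\]
Hence $Y=Y'$ almost surely, so $Y$ is constant.
\end{proof}

Collisions are excluded for every $K>0$, so a designer is free to take $K$ small. This gives convergence with a rate.

\begin{theorem}\label{thm:exp}
Let $\alpha\le d-1$ and $\beta=1/2$. Suppose that, for some $\kappa\in(\alpha,d]$, every ball of radius $r$ has $\nu$-measure at most $Cr^\kappa$. For each $\theta\in(\alpha/\kappa,1)$ there is $p=p(d,\alpha,\kappa,\theta)\ge2$ with the following property. If $f_0$ is as in (H1) and $\int e^{2p|x|}f_0\,dz<\infty$, there are $K_0,C>0$ such that, for $K\le K_0$ and $\bar y=\E Y_0$,
\[
\big(\E|X_t-\xi-\bar y|^p\big)^{1/p}\le Ce^{-\theta t}\qquad(t\ge0).
\]
If (H1)--(H4) all hold, then almost surely, for all $t$,
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^n|x_i(t)-\xi_i-\bar y|\le Ce^{-\theta t}.
\]
If the weights are also time-independent, then $\limsup_n\sup_{s\ge t}\cE_n(s)\le Ce^{-2\theta t}$.
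\end{theorem}
\begin{proof}
Fix $\kappa'\in(\alpha,\theta\kappa)$ and $p\ge2$ such that
\begin{equation}\label{p}
p\,(\theta-\kappa'/\kappa)(1-\kappa'/d)\ge\kappa'.
\end{equation}
Translate the pattern so that $\bar y=0$. Then $\E Y_t=0$, because $\E v=\E F=0$. Suppose that $\psi*f\le\eta\le1$ on $[0,T]$. We will improve this bound. Constants below do not depend on $T$ or $K$, and $\|\cdot\|_p$ is the norm of random variables.

\step{Decay of the energy} Write $v=F+\zeta$, where $\zeta=\psi*(fv)-(\psi*f)v$. By Lemma~\ref{lem:mk} and $|g(y)|\le|y|$,
\[
|\zeta|\le2\eta,\qquad\|\zeta\|_p\le2\eta\|v\|_p\le2\eta\|F\|_p\le4\eta\|Y\|_p .
\]
For $\beta=1/2$ the function $W(y)=\sqrt{1+|y|^2}-1$ is convex. So $g(y)\cdot y\ge W(y)$ and
\[
\E W(Y)\le2\cE\le\E|Y|^2,\qquad\E|Y|\le1+2\cE(0).
\]
Hence $\frac d{dt}\E|Y|^2\le-2\cE+C\eta$. As $\cE$ is nonincreasing, $\cE(t)\le C(t^{-1}+\eta)$, with $C$ independent of $\eta$.

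\step{Exponential decay} Let $\omega(r)=re^r$ and $\Omega(t)=\|\omega(|Y_t|)\|_p$, which is finite since $|v|\le1$. Taylor's formula and $\E Y'=0$ give $|F+g(Y)|\le C\,\E W(Y')\le C\cE$. Therefore $\dot Y=-g(Y)+\tilde\zeta$, where
\[
|\tilde\zeta|\le\sigma,\qquad\|\tilde\zeta\|_p\le\sigma\Omega,\qquad\sigma(t)=C\big(\eta+\sqrt{\cE(t)}\big).
\]
We have $\omega'(r)\,r/\sqrt{1+r^2}\ge\omega(r)$ and $\omega'\le1+2\omega$. It follows that $\dot\Omega\le-(1-3\sigma)\Omega$. Fix $\eta$ small and $t_0$ large so that $3\sigma\le1-\theta$ for $t\ge t_0$. Since $\sigma$ is bounded,
\begin{equation}\label{dec}
\|Y_t\|_p\le\Omega(t)\le Ce^{-\theta t}\qquad\text{on }[0,T].
\end{equation}

\step{Improvement of the bound on $\psi*f$} By \eqref{q} and $a\le2$, we have $f\le Ce^{dt}$. Let $B$ be a ball of radius $r\le1$, and put $\delta=e^{-\kappa't/\kappa}$. If $X_t\in B$ and $|Y_t|\le\delta$, then $\xi$ lies in the concentric ball of radius $r+\delta$. Thus
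\[
\PP(X_t\in B,\ |Y_t|\le\delta)\le C(r+\delta)^\kappa\min\big(1,(e^tr)^d\big)\le Cr^{\kappa'},
\]
where for $r<\delta$ we bound the minimum by $(e^tr)^{\kappa'}$. By \eqref{dec} and \eqref{p},
\[
\PP(X_t\in B,\ |Y_t|>\delta)\le C\min\big(e^{-p(\theta-\kappa'/\kappa)t},(e^tr)^d\big)\le Cr^{\kappa'} .
\]
As $\kappa'>\alpha$, summation over dyadic radii gives $\psi*f\le C_1K$ on $[0,T]$. Enlarge $C_1$ so that $\psi*f_0\le C_1K$ for all $K$, and take $K_0=\eta/(2C_1)$. By continuity, $\psi*f\le\eta$ for all time. So \eqref{dec} holds for all $t$.

The first statement on particles now follows from Theorem~\ref{thm:mf}. For time-independent weights, the argument for \eqref{mix} applies at a fixed time. It gives $\cE_n(t)\to\cE(t)$, since $W$ has linear growth and second moments are bounded. We conclude by \eqref{mono} and $2\cE\le\|Y\|_p^2$.
\end{proof}

The last result needs no mixing and no condition on $\nu$. It therefore covers the fixed chain of \cite{CKPP} and patterns supported on curves.

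\begin{proposition}\label{prop:chain}
Assume (H1)--(H3), with $1\le\alpha<d$, $\beta=1/2$, $K\le1/2$ and time-independent weights. For every $T\ge1$, almost surely,
\[
\limsup_{n\to\infty}\sup_{t\ge T}\cE_n(t)\le C\Big(\frac1T+\frac{T^{3/2}}{\sqrt{\log(1/K)}}\Big),
\]
where $C$ is independent of $T$, $K$ and the weights.
\end{proposition}
\begin{proof}
Use the norm $\|x\|^2=\frac1n\sum_i|x_i|^2$. By \eqref{sys},
\[
|v_i-u_i|\le\min\big(V+1,\ 2VKc_i+|\eps\dot v_i|\big).
\]
By Theorem~\ref{thm:crowd}, for almost every $t\le T$ the upper limit of the fraction of agents with $c_i>K^{-1/2}$ is at most $CT/\log(1/K)$. With Proposition~\ref{prop:jac}(i), this gives
\[
\limsup_{n\to\infty}\int_0^T\|v-u\|\,dt\le\frac{CT^{3/2}}{\sqrt{\log(1/K)}} .
\]
As a function of $x$, the energy $\cE_n$ is convex and $1$-Lipschitz, vanishes at $x=\xi$, and has gradient $-u$. Let $\bar x$ be its gradient flow from $x^0$. By convexity,
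\[
\|x(T)-\bar x(T)\|\le\int_0^T\|v-u\|\,dt,\qquad\cE_n(\bar x(T))\le\frac{\|x^0-\xi\|^2}{2T}.
\]
The law of large numbers and \eqref{mono} complete the proof.
\end{proof}

\begin{remark}
On a fixed chain, $\cE_n$ measures the spacing errors between neighbours. The proposition makes these small on average, but it does not prevent them from accumulating along the chain.
\end{remark}

\section*{Conclusions and future work}
For vanishing inertia and mixing control graphs, we have derived a mean-field equation for formation control with a collision-preventing alignment weight. A single volume law controls clustering among the particles, bounds the limit density, and excludes deadlock in the limit when $\alpha\le d-1$.

Several questions remain open. We have not proved convergence to the pattern for large $K$, nor global regularity for $d-1<\alpha<d$. We have not identified the limit for a fixed chain, where neighbouring agents should remain correlated. Finally, our proof needs the inertia to vanish quickly, and it does not treat fixed gains.

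\end{document}
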